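\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{C}}
\newcommand{\hi}{\overline{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Response-Based Optimism and its Application to\\ Adversarial Bandits with Global Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many learning problems an action produces a vector of costs, and the learner is judged by a non-additive function of the accumulated vector. Against an adversary, vanishing regret is then often impossible. The best guarantee that remains possible has been studied one objective at a time, mostly up to constant or logarithmic factors. We characterize it for all monotone Lipschitz objectives, convex or not. With $K$ actions, $d$ cost coordinates and $T$ stages, the minimax value under {\em bandit} feedback lies within $O(\sqrt{KT\log(Kd)})$ of the value of a deterministic game in which the learner is shown all costs {\em before} it acts. The proof is a black-box reduction that builds on the response-based approachability algorithm of Bernstein and Shimkin, with an arbitrary online algorithm in place of the response map. It follows that, for every monotone norm, the optimal competitive ratio of online learning with vector costs is exactly that of fractional online generalized load balancing. We also determine the optimal approximation factor for $\alpha$-fair allocation. Finally, we answer a question of Mannor, Tsitsiklis and Yu by finding all constraint sets for which the convexified reward-in-hindsight is the highest attainable goal.
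\end{abstract}

\section{Introduction}

Consider an agent who repeatedly picks one of $K$ actions, while an opponent assigns a cost vector in $[0,1]^d$ to each action. The agent incurs, and observes, only the vector of the action it picked. Its performance is measured by a {\em global} objective, which compares its accumulated cost vector with the vectors accumulated by the fixed actions. The coordinates may be the loads of $d$ machines, to be evaluated by a norm, or the service received by $d$ users, to be evaluated by a fairness index. For $d=1$ this is the adversarial bandit problem of Auer et al.\ (2002). For $d>1$, the basic question is what the agent can guarantee.

Some global objectives admit vanishing regret under full information (Even-Dar et al., 2009; Kwon, 2021). Many do not, and one then settles for a relaxed benchmark (Mannor et al., 2009, 2014) or a competitive ratio (Immorlica et al., 2019). Kesselheim and Singla (2020) showed that the best ratio for the $\ell_p$ norm is of order $\min\{p,\log d\}$. Kesselheim et al.\ (2023) treated norms that have a gradient-stable approximation, and obtained $O(\log^2 d)$ for symmetric norms. Sinha et al.\ (2023) gave upper and lower bounds for $\alpha$-fair utilities, and left a gap between them. These algorithms rely on potential functions fitted to the objective, and do not identify the optimal guarantee for a general one.

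The ratios just listed resemble those of competitive analysis, although the models differ in two ways. An online algorithm sees the costs of all actions before choosing, and it competes with the best {\em sequence} of actions. We prove that the two optimal ratios are equal for every monotone norm (Theorem~\ref{th:norm}). This follows from a more general result (Theorem~\ref{th:value}). For any monotone Lipschitz objective, seeing all costs before acting is worth at most $O(\sqrt{KT\log(Kd)})$ more than bandit feedback. No convexity is required, and the bound is optimal up to the logarithmic factor. To our knowledge, neither statement was known.

Our starting point is the algorithm of Bernstein and Shimkin (2015) for the approachability problem of Blackwell (1956). That algorithm invents an action for the opponent at every stage, computes a response to it, and steers the real play so that it tracks the invented play. They use a fixed response map, and thereby attain the convex hull of the goal. Anagnostides et al.\ (2026) recently applied the method to swap regret, and Marinov et al.\ (2026) used related ideas for opportunistic approachability. We make two changes. First, the response may depend on the whole invented history, so that any online algorithm can supply it. Second, we track the invented play from one side only, and keep it {\em optimistic}. This is what makes a $\sqrt T$ error possible under bandit feedback.

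The full-information form of the first change has well-known relatives. These are control with a guide in differential games (Krasovskii and Subbotin, 1988), its links with approachability (Vieille, 1992; As Soulaimani et al., 2009), and the copycat strategy of Feldman et al.\ (2010). All of them observe the state or the opponent's action. Optimism with global objectives is familiar from {\em stochastic} bandits (Agrawal and Devanur, 2014), where it rests on confidence intervals around fixed means. Our main technical contribution is an optimistic construction that works against an adaptive opponent.

Section~\ref{sec:review} recalls the response-based algorithm and sets up the model. Section~\ref{sec:main} contains the reduction and its analysis, and Section~\ref{sec:ext} interprets it and gives two variants. Section~\ref{sec:app} derives the general characterization, and then treats norms, fair allocation and constrained regret minimization. Section~\ref{sec:conc} lists some remaining questions.

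\section{Review of Response-Based Approachability and Learning with Vector Costs}\label{sec:review}

This section states the result on which we build, and describes the two models that we shall relate.

\subsection{The Response-Based Algorithm}

Let $r(a,z)$ be a vector payoff function on finite action sets $\A$ and $\Z$, extended bilinearly to mixed actions. At stage $n$ the agent uses $p_n\in\Delta(\A)$ and observes the opponent's action $z_n$. It also selects a fictitious pair of mixed actions $(p_n^*,q_n^*)$, and maintains
\[
e_n=\frac1n\sum_{k=1}^n\bigl(r(p_k^*,q_k^*)-r(p_k,z_k)\bigr),\qquad e_0=0 .
\]

\begin{proposition}[Bernstein and Shimkin, 2015]\label{pr:BS}
Let $(p_n,q_n^*)$ be a saddle point of the scalar game $e_{n-1}\cdot r(p,q)$, with $p$ maximizing. Then, for any choice of the sequence $(p_n^*)$, we have $\|e_n\|_2\le \operatorname{diam}(r(\A\times\Z))/\sqrt n$.
\end{proposition}

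The reason is that a saddle point satisfies $e_{n-1}\cdot r(p_n^*,q_n^*)\le e_{n-1}\cdot r(p_n,z_n)$, whatever $p_n^*$ and $z_n$ may be. To approach a convex set, one chooses $p_n^*$ so that $r(p_n^*,q_n^*)$ lies in it.

\subsection{Learning with Vector Costs}

Let $|\A|=K\ge2$. A {\em cost matrix} $C\in[0,1]^{\A\times d}$ has rows $C(a)$ and entries $C(a,i)$, and we write $C(p)=\sum_a p(a)C(a)$. Inequalities between arrays are entrywise, and a scalar added to an array is added to each entry. The agent knows a box
\[
\B=\{C:\ \lo\le C\le\hi\}\subseteq[0,1]^{\A\times d}
\]
that contains all matrices available to the opponent. The box can express, for instance, that an action loads only certain machines.

At stage $n$ the opponent chooses $C_n$, and the agent draws $a_n$ from a distribution $p_n$ that depends on its past actions and observations. It then observes a signal determined by $(C_n,a_n)$. The signal is $C_n$ under {\em full information}, and $C_n(a_n)$ under {\em bandit feedback}. Put
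\[
x_n=\sum_{k=1}^n C_k(a_k),\qquad Y_n=\sum_{k=1}^n C_k .
\]
The matrix $C_n$ may be any function of $a_1,\dots,a_{n-1}$. The opponent is {\em oblivious} if the sequence is fixed in advance. Our bounds are uniform over opponents, so nothing is lost by taking them to be deterministic. There are then finitely many histories of each length, and no measurability questions arise. We write $\E_n$ for expectation conditional on $a_1,\dots,a_{n-1}$.

\subsection{Online Algorithms}

An online algorithm acts after seeing the current matrix, and may split its decision fractionally.

\begin{definition}[Responder]
A {\em responder} is a map that assigns a mixed action $p_n^*\in\Delta(\A)$ to every finite sequence $(C_1^*,\dots,C_n^*)$ in $\B$. Its accumulated cost and accumulated input are
\[
x_n^*=\sum_{k=1}^n C_k^*(p_k^*),\qquad Y_n^*=\sum_{k=1}^n C_k^* .
\]
\end{definition}

We assume no continuity or other structure of this map.

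\section{Response-Based Optimism}\label{sec:main}

We now show how a learning agent can imitate an arbitrary responder. The feedback enters only through the following variance condition.

\begin{assumption}\label{as:1}
There is a constant $\kappa\ge1$ with the following property. For each choice of $p_n$ the agent knows numbers $s_n(a)\ge0$ with $\sum_a p_n(a)s_n(a)\le\kappa$. From its observation it can compute a matrix $\hat D_n$ such that, whenever $p_n(a)>0$,
\[
\E_n\hat D_n(a,i)=D_n(a,i)\triangleq C_n(a,i)-\lo(a,i),\qquad \E_n\hat D_n(a,i)^2\le s_n(a).
\]
When $p_n(a)=0$ we set $\hat D_n(a,i)=s_n(a)=0$.
\end{assumption}

Under full information this holds with $\kappa=1$. Under bandit feedback it holds with $\kappa=K$, by taking $\hat D_n(a,i)=D_n(a,i)\I\{a_n=a\}/p_n(a)$ and $s_n(a)=1/p_n(a)$. It also holds with $\kappa=m$ for linear bandits, where $\A\subset\RR^m$, $\lo=0$ and $C_n(a)$ is linear in $a$. There one uses the estimate of Dani et al.\ (2007), namely $\hat D_n(a,i)=a^\top\Sigma^+a_n\,C_n(a_n,i)$ and $s_n(a)=a^\top\Sigma^+a$, with $\Sigma=\sum_a p_n(a)aa^\top$.

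The plan is to feed the responder a fictitious sequence $(C_n^*)$ such that, approximately, $x_n\le x_n^*$ and $Y_n^*\le Y_n$. Thus the agent pays no more than the responder, while every action looks at least as cheap to the responder as it really is. We keep a weight $\lambda(i)$ for each inequality of the first kind, and a weight $\mu(a,i)$ for each inequality of the second kind.

\begin{algo}[Response-Based Optimism]\label{alg:1}
The input is a responder and a parameter $\eta\in(0,\frac12]$. Initially $\lambda_0(i)=\mu_0(a,i)=1$. At stage $n=1,2,\dots$:
\begin{enumerate}
\item Find a saddle point $(p_n,C_n^*)$ of
\[
g_n(p,C)=\sum_{a,i}\bigl(\lambda_{n-1}(i)\,p(a)-\mu_{n-1}(a,i)\bigr)\,C(a,i),
\]
where $p\in\Delta(\A)$ minimizes and $C\in\B$ maximizes.
\item Pass $C_n^*$ to the responder, and record its answer $p_n^*$.
\item Play $a_n\sim p_n$.
\item Let $\theta_n(a,i)=\min\{1,\lambda_{n-1}(i)p_n(a)/\mu_{n-1}(a,i)\}$ if $\eta s_n(a)\le1$, and $\theta_n(a,i)=0$ otherwise. Form the estimate
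\[
\hat C_n(a,i)=\lo(a,i)+\frac1\eta\arsinh\bigl(\eta\,\theta_n(a,i)\hat D_n(a,i)\bigr)-\frac\eta2\,\theta_n(a,i)^2s_n(a).
\]
\item Update
\[
\lambda_n(i)=\lambda_{n-1}(i)\,e^{\eta(C_n(a_n,i)-C_n^*(p_n^*,i))},\qquad
\mu_n(a,i)=\mu_{n-1}(a,i)\,e^{\eta(C_n^*(a,i)-\hat C_n(a,i))}.
\]
\end{enumerate}
\end{algo}

The function $\arsinh$ is a soft truncation in the manner of Catoni (2012), and the last term of $\hat C_n$ is a confidence correction as in Auer et al.\ (2002). The damping factor $\theta_n$ is explained in Section~\ref{sec:interp}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold. For every responder, every opponent and every $\delta\in(0,1)$, Algorithm~\ref{alg:1} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:track}
x_n\le x_n^*+R_n\quad\text{and}\quad Y_n^*\le Y_n+R_n\qquad\text{for all }n\ge1,
\end{equation}
where $R_n=4\kappa\eta n+\frac2\eta\ln\frac{3Kd}{\delta}$.

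Furthermore, let $\xi_T$ be the least $\xi\ge0$ such that $x_n\le x_n^*+\xi$ and $Y_n^*\le Y_n+\xi$ for all $n\le T$. If $\eta=\min\{\frac12,\sqrt{\ln(9Kd)/(2\kappa T)}\}$, then
\begin{equation}\label{eq:xi}
\E\,\xi_T\le6\sqrt{\kappa T\ln(9Kd)} .
\end{equation}
\end{theorem}

Apart from computing $\hat D_n$ and $s_n$, a stage requires one call to the responder and $O(Kd\log(Kd))$ arithmetic operations. To see this, write $\max_{C\in\B}g_n(p,C)=\sum_aF_a(p(a))$. Each $F_a$ is convex and piecewise linear, with breakpoints among the numbers $\mu_{n-1}(a,i)/\lambda_{n-1}(i)$. Its subgradients are the values $\lambda_{n-1}\cdot C(a)$ of the maximizing rows. One obtains $p_n$ by sorting the linear pieces by slope and filling them with a unit of mass. Let $\tau$ be the last slope used. For each $a$, take a maximizing row $C_n^*(a)$ with $\lambda_{n-1}\cdot C_n^*(a)\ge\tau$, and with equality if $p_n(a)>0$. Then $p_n$ and $C_n^*$ are best replies to each other.

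The theorem will be deduced from the next proposition, which isolates the property of Step~1 that matters.

\begin{proposition}\label{pr:gen}
Suppose that Steps 1 and 2 are replaced by any rule, based on the past, for which $C_n^*\in\B$ and
\begin{equation}\label{eq:cond}
g_n(p_n,C)\le g_n(p_n^*,C_n^*)\qquad\text{for all }C\in\B .
\end{equation}
Then \eqref{eq:track} holds with probability at least $1-\delta$.
\end{proposition}

We begin with the exponential moments of the estimate, and then bound the growth of the total weight.

\begin{lemma}\label{lem:est}
Fix $n,a,i$ and omit them from the notation. Then
\[
\E_n\,e^{\eta(\hat C-C)}\le1,\qquad \E_n\,e^{-\eta(\hat C-\lo)}\le e^{-\eta\theta D+\eta^2\theta^2s}.
\]
\end{lemma}

\begin{proof}
If $\theta=0$, then $\hat C=\lo\le C$ and both claims are clear. Otherwise $p_n(a)>0$. For real $y$ we have $e^{\pm\arsinh y}=\pm y+\sqrt{1+y^2}\le1\pm y+y^2/2$. With $y=\eta\theta\hat D$, Assumption~\ref{as:1} gives
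\[
\E_n\,e^{\pm\arsinh y}\le1\pm\eta\theta D+\tfrac12\eta^2\theta^2s\le\exp\bigl(\pm\eta\theta D+\tfrac12\eta^2\theta^2s\bigr).
\]
The minus sign yields the second claim. The plus sign yields $\E_ne^{\eta(\hat C-\lo)}\le e^{\eta\theta D}$, and the first claim follows since $\theta D\le D=C-\lo$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\Phi_n=\sum_i\lambda_n(i)+\sum_{a,i}\mu_n(a,i)$. Then
\[
\E_n\Phi_n\le(1+4\kappa\eta^2)\,\Phi_{n-1}+\eta\Bigl(\max_{C\in\B}g_n(p_n,C)-g_n(p_n^*,C_n^*)\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\lambda,\mu$ for the weights at time $n-1$, drop the index $n$ elsewhere, and put $D^*=C^*-\lo$. We use the inequality $e^w\le1+w+w^2$, valid for $|w|\le1$. It gives
\begin{equation}\label{eq:d1}
\E_n\lambda_n(i)\le\lambda(i)\bigl(1+\eta\,(C(p,i)-C^*(p^*,i))+\eta^2\bigr).
\end{equation}
By Lemma~\ref{lem:est}, each entry satisfies $\E_n\mu_n\le\mu e^w$ with $w=\eta(D^*-\theta D+\eta\theta^2s)$. The definition of $\theta$ ensures that $\eta\theta^2s\le1$, so $|w|\le2\eta\le1$. Hence
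\begin{equation}\label{eq:d2}
\E_n\mu_n\le\mu\bigl(1+\eta\,(D^*-\theta D+\eta\theta^2s)+4\eta^2\bigr).
\end{equation}

We claim that each entry $(a,i)$ satisfies
\begin{equation}\label{eq:key}
\lambda pD-\mu\theta D+\eta\mu\theta^2s\ \le\ (\lambda p-\mu)_+D+\eta\lambda ps,
\end{equation}
where $\lambda p$ stands for $\lambda(i)p(a)$. If $\eta s\le1$, then $\mu\theta=\min\{\mu,\lambda p\}$. Therefore $\lambda p-\mu\theta=(\lambda p-\mu)_+$ and $\mu\theta^2\le\lambda p$, which proves \eqref{eq:key}. If $\eta s>1$, the left side equals $\lambda pD$, which is at most $\eta\lambda ps$.

Let $\tilde C$ agree with $C$ on the entries where $\lambda p\ge\mu$, and with $\lo$ elsewhere. Then $\tilde C\in\B$, and
\[
g(p,\tilde C)=\sum_{a,i}\bigl[(\lambda p-\mu)\lo+(\lambda p-\mu)_+D\bigr].
\]
Substituting $C=\lo+D$ and $D^*=C^*-\lo$, and then using \eqref{eq:key}, we obtain
\begin{align*}
&\sum_i\lambda(i)\bigl(C(p,i)-C^*(p^*,i)\bigr)+\sum_{a,i}\mu\,(D^*-\theta D+\eta\theta^2s)\\
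&\qquad=\sum_{a,i}\bigl[(\lambda p-\mu)\lo+\lambda pD-\mu\theta D+\eta\mu\theta^2s\bigr]-g(p^*,C^*)\\
&\qquad\le g(p,\tilde C)-g(p^*,C^*)+\eta\kappa\sum_i\lambda(i).
\end{align*}
Now sum \eqref{eq:d1} and \eqref{eq:d2}. The terms of order $\eta^2$ total $\eta^2[(\kappa+1)\sum\lambda+4\sum\mu]$, which is at most $4\kappa\eta^2\Phi_{n-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gen}]
Let $\nu_n(a,i)=\exp\bigl(\eta\sum_{k\le n}(\hat C_k(a,i)-C_k(a,i))\bigr)$. By \eqref{eq:cond} and the two lemmas,
\[
M_n=e^{-4\kappa\eta^2n}\,\Phi_n+\sum_{a,i}\nu_n(a,i)
\]
is a nonnegative supermartingale, with $M_0=(2K+1)d\le3Kd$. Put $\ell=\ln(3Kd/\delta)$. By Ville's maximal inequality, $\sup_nM_n\le e^\ell$ with probability at least $1-\delta$. On this event,
\begin{align*}
\eta\,(x_n(i)-x_n^*(i))&=\ln\lambda_n(i)\le\ell+4\kappa\eta^2n,\\
\eta\,(Y_n^*(a,i)-Y_n(a,i))&=\ln\mu_n(a,i)+\ln\nu_n(a,i)\le2\ell+4\kappa\eta^2n .\qedhere
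\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $g_n$ is affine in each argument, so it has a saddle point. At that point,
\[
g_n(p_n,C)\le g_n(p_n,C_n^*)\le g_n(p,C_n^*)\qquad\text{for all }C\in\B,\ p\in\Delta(\A).
\]
Thus \eqref{eq:cond} holds whatever the responder answers, and \eqref{eq:track} follows.

The algorithm does not depend on $\delta$, so we may integrate the tail bound. This gives
\[
\E\xi_T\le4\kappa\eta T+\tfrac2\eta\bigl(\ln(3Kd)+1\bigr)\le4\kappa\eta T+\tfrac2\eta\ln(9Kd).
\]
If $\eta<\frac12$, the right side equals $4\sqrt{2\kappa T\ln(9Kd)}$, which proves \eqref{eq:xi}. If $\eta=\frac12$, then $\ln(9Kd)\ge\kappa T/2$, and \eqref{eq:xi} follows from $\xi_T\le T$.
\end{proof}

\section{Interpretation and Extensions}\label{sec:ext}

We first explain why the algorithm needs no forced exploration. We then remove the dependence on the horizon, and enlarge the class of comparators.

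\subsection{An Optimism Interpretation}\label{sec:interp}

Suppose for a moment that the cost matrices are i.i.d. One could then give the responder a matrix of lower confidence bounds, and play its answer. The inequality $Y_n^*\lesssim Y_n$ would hold by optimism, and $x_n\lesssim x_n^*$ would hold because confidence intervals shrink on the actions that are played. Theorem~\ref{th:main} provides the same two inequalities when there are no means to estimate. The difference is that the agent does not play the responder's answer. As in Proposition~\ref{pr:BS}, that answer only affects the game solved at the next stage.

Proposition~\ref{pr:BS} itself would make $Y_n^*$ {\em close} to $Y_n$, which requires an accurate estimate of every row. A one-sided bound needs less. If $\mu(a,i)>\lambda(i)p(a)$, the saddle point sets $C^*(a,i)$ to its least possible value, so this entry of $Y^*-Y$ cannot grow. The estimate of the entry can then be scaled down without harm. The factor $\theta$ scales it just enough for its variance to be charged to $\lambda(i)p(a)$ instead of $\mu(a,i)$, and this is the form of variance that Assumption~\ref{as:1} controls.

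\subsection{Bounds that Do Not Depend on the Horizon}

In competitive analysis the additive term is usually a constant. We can achieve this at the price of a factor close to one. We use implicit exploration (Neu, 2015), and drop actions of small probability, as in Allenberg et al.\ (2006).

Assume bandit feedback and $\lo=0$. Denote the saddle point in Step~1 by $(p_n^\circ,C_n^*)$, and play any distribution $p_n$ with
\begin{equation}\label{eq:freeze}
p_n(a)\le\bigl((1+K\eta)\,p_n^\circ(a)-\eta\bigr)_+ .
\end{equation}
Such a distribution exists, since the right sides sum to at least one. Let $\eta'=\eta/(1+K\eta)$ and $b_n(a,i)=\eta\,C_n(a,i)\I\{a_n=a\}/(p_n(a)+\eta)$. Replace Steps 4 and 5 by
\begin{align*}
\lambda_n(i)&=\lambda_{n-1}(i)\,\bigl(1+\eta'C_n(a_n,i)\bigr)\bigl(1-\eta C_n^*(p_n^*,i)\bigr),\\
\mu_n(a,i)&=\mu_{n-1}(a,i)\,\bigl(1+\eta C_n^*(a,i)\bigr)\bigl(1-b_n(a,i)\bigr).
\end{align*}

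\begin{proposition}\label{pr:free}
Let $\ell=\ln(3Kd/\delta)$. With probability at least $1-\delta$, the modified algorithm satisfies, for all $n$,
\[
x_n\le\bigl(1+(K+1)\eta\bigr)\Bigl(\frac{x_n^*}{1-\eta}+\frac\ell\eta\Bigr),\qquad
Y_n^*\le(1+\eta)\Bigl(Y_n+\frac{2\ell}\eta\Bigr).
\]
\end{proposition}

\begin{proof}
All weights remain positive, since $p_n(a_n)>0$. Let $\beta(a)=p_n(a)/(p_n(a)+\eta)$ and $\tilde C(a)=\beta(a)C_n(a)$. Then $\tilde C\in\B$ and $\E_nb_n=\eta\tilde C$. By \eqref{eq:freeze}, $\eta'p_n(a)\le\eta\beta(a)p_n^\circ(a)$ for every $a$, so $\eta'C_n(p_n)\le\eta\tilde C(p_n^\circ)$. Since $(1+y)(1-z)\le1+y-z$ for $y,z\ge0$, we obtain
\[
\E_n\Phi_n\le\Phi_{n-1}+\eta\bigl(g_n(p_n^\circ,\tilde C)-g_n(p_n^*,C_n^*)\bigr)\le\Phi_{n-1}.
\]
For each entry let $\nu_n=\prod_{k\le n}[(1-b_k)(1+\eta C_k)]^{-1}$. If $p_n(a)=0$ then $b_n=0$, and otherwise
\[
\E_n\frac1{1-b_n}=1+\frac{p_n(a)\,\eta C_n}{p_n(a)+\eta-\eta C_n}\le1+\eta C_n .
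\]
Hence $\nu_n$ is a supermartingale. By Ville's inequality, $\Phi_n+\sum_{a,i}\nu_n(a,i)\le e^\ell$ for all $n$, with probability at least $1-\delta$.

For $t\in[0,1]$ we have
\[
\ln(1+\eta't)\ge\frac{\eta t}{1+(K+1)\eta},\qquad \ln(1-\eta t)\ge-\frac{\eta t}{1-\eta},\qquad \frac{\eta t}{1+\eta}\le\ln(1+\eta t)\le\eta t .
\]
The first claim now follows from $\ln\lambda_n(i)\le\ell$. The second follows from
$\mu_n\nu_n=\prod_{k\le n}(1+\eta C_k^*)/(1+\eta C_k)\le e^{2\ell}$.
\end{proof}

\subsection{Competing with Policies}

Let $\Pi$ be a finite set of policies. Before stage $n$, each $\pi\in\Pi$ recommends an action $\pi_n$, possibly on the basis of side information. Keep a weight for each pair $(\pi,i)$, initially $1$, and multiply it at stage $n$ by $\exp(\eta(C_n^*(\pi_n,i)-\hat C_n(\pi_n,i)))$. In Steps 1 and 4, let $\mu_{n-1}(a,i)$ be the total weight in coordinate $i$ of the policies that recommend $a$. If this total is zero, set $\theta_n(a,i)=0$.

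Inequality \eqref{eq:key} is trivial when $\mu=0$, so both lemmas remain valid. The proof of Proposition~\ref{pr:gen} also goes through, with $\nu_n$ indexed by $(\pi,i)$. Theorem~\ref{th:main} therefore holds with the rows $Y_n(\pi)=\sum_{k\le n}C_k(\pi_k)$ and $Y_n^*(\pi)=\sum_{k\le n}C_k^*(\pi_k)$, and with $|\Pi|$ in place of $K$ inside the logarithms.

\section{Optimal Guarantees for Global Objectives}\label{sec:app}

We first treat a general objective and then turn to three specific models. Fix a horizon $T$, and let $G(\mathbf x,\mathbf Y)$ be a real-valued loss that depends on the trajectories $\mathbf x=(x_n)_{n\le T}$ and $\mathbf Y=(Y_n)_{n\le T}$.

\begin{definition}[Regular Objective]
The objective $G$ is {\em regular} if, for every $\xi\ge0$,
\[
\mathbf x\le\mathbf x'+\xi\ \text{ and }\ \mathbf Y'\le\mathbf Y+\xi\quad\Longrightarrow\quad G(\mathbf x,\mathbf Y)\le G(\mathbf x',\mathbf Y')+\xi .
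\]
\end{definition}

After scaling, this covers every Lipschitz objective that increases with the agent's costs and decreases with those of the fixed actions. One example is the approximate regret with respect to a monotone norm. The norm may be replaced by a non-convex function, such as the median load, and one may take the maximum over $n\le T$. Another example is the distance to any target set, convex or not, that is closed under lowering $x$ and raising $Y$.

Let the opponent choose freely from $\B$. Denote by $V_T(G)$ the infimum, over the agent's strategies, of the worst-case value of $\E\,G(\mathbf x,\mathbf Y)$. We compare it with the value of the responder's game,
\[
V_T^*(G)=\sup_{C_1^*\in\B}\ \inf_{p_1^*\in\Delta(\A)}\cdots\sup_{C_T^*\in\B}\ \inf_{p_T^*\in\Delta(\A)}G(\mathbf x^*,\mathbf Y^*).
\]
That game involves neither chance nor hidden information.

\begin{theorem}\label{th:value}
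Under Assumption~\ref{as:1}, every regular objective satisfies
\[
-\sqrt{\tfrac12T(1+\ln d)}\ \le\ V_T(G)-V_T^*(G)\ \le\ 6\sqrt{\kappa T\ln(9Kd)} .
\]
\end{theorem}

\begin{proof}
By regularity, $G$ is bounded on the feasible trajectories. Backward induction therefore gives both players $\varepsilon$-optimal strategies in the responder's game, for any $\varepsilon>0$.

Run Algorithm~\ref{alg:1} with an $\varepsilon$-optimal responder. Then $G(\mathbf x,\mathbf Y)\le G(\mathbf x^*,\mathbf Y^*)+\xi_T\le V_T^*(G)+\varepsilon+\xi_T$, and \eqref{eq:xi} gives the upper bound.

Conversely, fix a strategy of the agent. At stage $n$ the opponent can compute $p_1,\dots,p_{n-1}$ from the history. Let it follow its $\varepsilon$-optimal strategy, treating these as the responder's moves. With $x_n'=\sum_{k\le n}C_k(p_k)$, we have $G(\mathbf x',\mathbf Y)\ge V_T^*(G)-\varepsilon$ on every path. By regularity, $G(\mathbf x,\mathbf Y)\ge G(\mathbf x',\mathbf Y)-\zeta$, where $\zeta=\max_{n,i}(x_n'(i)-x_n(i))_+$. The maximal Azuma--Hoeffding inequality gives $\mathbb P\{\zeta>t\}\le d\,e^{-2t^2/T}$. Integrating, $\E\zeta^2\le\frac T2(1+\ln d)$, and the lower bound follows.
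\end{proof}

In particular, the bandit and full-information values of every regular objective differ by $O(\sqrt{KT\log(Kd)})$. The upper bound cannot be improved beyond the logarithm. Indeed, for $d=1$, the full box and $G=\frac12(x_T-\min_aY_T(a))$, we have $V_T^*=0$, while the bandit value is $\Omega(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002).

\subsection{Norms of the Cost Vector}

Let $\B=[0,1]^{\A\times d}$, and let $N$ be a monotone norm on $\RR^d$, meaning that $0\le x\le y$ implies $N(x)\le N(y)$. Following Kesselheim and Singla (2020), define
\[
\mathrm{OPT}_n=\min_{p\in\Delta(\A)}N(Y_n(p)).
\]
We call a ratio $\rho\ge1$ {\em attainable} if, for every finite action set, there are strategies (one for each horizon) with $\E[N(x_T)-\rho\,\mathrm{OPT}_T]\le o(T)$, uniformly over opponents.

In fractional {\em online generalized load balancing}, a responder is {\em $\rho$-competitive} if, for every finite input sequence,
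\begin{equation}\label{eq:comp}
N(x_n^*)\le\rho\min_{q_1,\dots,q_n\in\Delta(\A)}N\Bigl(\sum_{k=1}^nC_k^*(q_k)\Bigr).
\end{equation}

\begin{theorem}\label{th:norm}
For every monotone norm $N$ and every $\rho\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every finite action set there is a $\rho$-competitive responder.
\item[(b)] The ratio $\rho$ is attainable with bandit feedback against adaptive opponents.
\item[(c)] The ratio $\rho$ is attainable with full information against oblivious opponents.
\end{enumerate}
If they hold, then for all $\varepsilon,\delta\in(0,1)$ there is a bandit strategy such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:strict}
N(x_n)\le(1+\varepsilon)\rho\,\mathrm{OPT}_n+\frac{24\rho K}{\varepsilon}\,N(\one)\ln\frac{3Kd}\delta\qquad\text{for all }n\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Run Algorithm~\ref{alg:1} with a $\rho$-competitive responder. For every $p$,
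\[
N(x_T)\le N(x_T^*)+\xi_TN(\one)\le\rho N(Y_T^*(p))+\xi_TN(\one)\le\rho N(Y_T(p))+(1+\rho)\xi_TN(\one).
\]
Minimize over $p$ and apply \eqref{eq:xi}.

To obtain \eqref{eq:strict}, use Proposition~\ref{pr:free} in the same chain, with $\eta=\varepsilon/(4K)$. The ratio is multiplied by
\[
\frac{(1+(K+1)\eta)(1+\eta)}{1-\eta}\le\frac{(1+3\varepsilon/8)(1+\varepsilon/8)}{1-\varepsilon/8}\le1+\varepsilon ,
\]
and the additive term is at most $(4\rho+2)N(\one)\ell/\eta\le24\rho KN(\one)\ell/\varepsilon$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Fix $\A$ and $m\ge1$, and consider the learning problem with action set $\A^m$ and horizon $T=mh$. Given $C_1^*,\dots,C_m^*$, divide the horizon into $m$ phases of length $h$. During phase $j$, let the action $(a^1,\dots,a^m)$ cost $C_j^*(a^j)$. A distribution on $\A^m$ may have arbitrary marginals, so $\mathrm{OPT}_T$ is $h$ times the minimum in \eqref{eq:comp} for $n=m$.

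Run the strategy provided by (c). Let $p_j^*$ be the expected empirical distribution of the $j$th component of its actions during phase $j$. This depends only on $C_1^*,\dots,C_j^*$, so it defines a responder on sequences of length at most $m$. Since $\E x_T=hx_m^*$, Jensen's inequality gives \eqref{eq:comp} for $n=m$, up to an additive error $o(mh)/h$ that is uniform over inputs. Choose $h$ so that this error is at most $1/m$. Padding with zero matrices gives the same bound for shorter sequences.

Let $\mathcal R_m$ be the set of responders that satisfy \eqref{eq:comp} up to $1/m$ on all sequences of length at most $m$. We have shown that it is nonempty. The set of all responders is a product of simplices, and is compact in the product topology. Each constraint involves finitely many coordinates, so the sets $\mathcal R_m$ are closed. They decrease with $m$, and hence have a common element. This element is $\rho$-competitive.
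\end{proof}

Thus upper and lower bounds pass between the two problems with their exact constants. Existence of the online algorithm suffices. This is relevant to the minimax method of Kesselheim et al.\ (2026), which proves competitive ratios without producing a potential function. The additive term in \eqref{eq:strict} does not grow with time, whereas that of Kesselheim and Singla (2020) is of order $N(\one)\sqrt{KT}$, up to logarithms.

\subsection{Fair Allocation}

In this subsection $C_n(a,i)\in[0,1]$ is a {\em reward} to user $i$. Applying Theorem~\ref{th:main} to the matrices $1-C_n$ gives $x_T^*\le x_T+\xi_T$ and $Y_T\le Y_T^*+\xi_T$. Fix $\alpha\in(0,1)$, put $\gamma=1-\alpha$, and let $W(x)=\sum_ix(i)^\gamma$ be the $\alpha$-fair utility, up to a constant factor. Since $W(x_T)=O(T^\gamma)$, we call a factor $c\ge1$ attainable if, for every $d$ and every action set, the agent can ensure that
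\[
\E\Bigl[\max_pW(Y_T(p))-c\,W(x_T)\Bigr]\le o(T^\gamma).
\]
Sinha et al.\ (2023) attained $c_\alpha=(1-\alpha)^{-(1-\alpha)}$ with full information, and proved a smaller lower bound. Chaudhary and Sinha (2023) extended the upper bound to bandits. Both papers impose a positive lower bound on the demands or rewards. The constant $c_\alpha$ also governs online matching with returns $x^\gamma$ (Devanur and Jain, 2012), which suggests, in view of Theorem~\ref{th:norm}, that it is the right one. The proof below adapts arguments from that setting, including the triangular instance of Karp et al.\ (1990).

\begin{proposition}\label{pr:fair}
A factor $c$ is attainable if and only if $c\ge c_\alpha$. This holds both with full information and with bandit feedback.
\end{proposition}

\begin{proof}
Put $z_n=\one+x_n^*$, and let the responder maximize $W(z_{n-1}+C_n^*(p))$ over $p$. For any fixed $p$,
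\[
W(z_n)-W(z_{n-1})\ge\nabla W(z_n)\cdot C_n^*(p_n^*)\ge\nabla W(z_n)\cdot C_n^*(p)\ge\nabla W(z_T)\cdot C_n^*(p).
\]
The three steps use concavity, optimality of $p_n^*$, and $z_n\le z_T$. Summing, with $y=Y_T^*(p)$, gives $W(z_T)\ge\gamma\sum_iz_T(i)^{\gamma-1}y(i)$. By H\"older's inequality,
\[
W(y)\le\Bigl(\sum_iz_T(i)^{\gamma-1}y(i)\Bigr)^\gamma W(z_T)^{1-\gamma}\le c_\alpha W(z_T).
\]
Since $t^\gamma$ is subadditive and $c_\alpha<2$, Algorithm~\ref{alg:1} ensures that
\[
W(Y_T(p))\le W(y)+d\,\xi_T^\gamma\le c_\alpha W(x_T)+3d\,(1+\xi_T)^\gamma .
\]
By \eqref{eq:xi} and Jensen's inequality, the last term has expectation $O(T^{\gamma/2})$.

For the converse, let the actions be the tuples $(i_1,\dots,i_d)$ of users. Draw a uniform permutation $\sigma$ of the users, and let $S_j=\{\sigma(1),\dots,\sigma(j)\}$. There are $d$ phases of length $h$, played in the order $j=d,d-1,\dots,1$. In phase $j$, an action gives reward $j^{-1/\gamma}$ to user $i_j$ if $i_j\in S_j$, and gives no other reward. The fixed action $(\sigma(1),\dots,\sigma(d))$ has utility $h^\gamma\sum_j1/j$.

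Let $k\ge j$. Given $S_d,\dots,S_k$ and the play until the end of phase $k$, the user $\sigma(j)$ is uniform in $S_k$, even under full information. This user receives nothing in the phases $k<j$. Hence
\[
\E\,x_T(\sigma(j))\le h\sum_{k\ge j}k^{-1-1/\gamma}\le h\,j^{-1/\gamma}\,(\gamma+1/j).
\]
By Jensen's inequality, $\E W(x_T)\le h^\gamma\sum_j(\gamma+1/j)^\gamma/j$. Letting $h\to\infty$, an attainable factor must satisfy
\[
c\ \ge\ \frac{\sum_{j\le d}1/j}{\sum_{j\le d}(\gamma+1/j)^\gamma/j}\,.
\]
The right side tends to $\gamma^{-\gamma}=c_\alpha$ as $d\to\infty$.
\end{proof}

Scaling the rewards does not affect this ratio, and adding a small positive constant to them changes it arbitrarily little. The lower bound therefore persists for strictly positive rewards. It concerns factors that hold for all $d$; for a fixed number of users a smaller factor may be possible.

\subsection{Constrained Regret Minimization}

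Finally, we consider the model of Mannor et al.\ (2009). The opponent's actions are observed here, so only the responder's memory is needed. A finite game has a reward $u(a,z)\in\RR$ and a cost $c(a,z)\in\RR^d$, and the average cost must approach a nonempty closed convex set $\Gamma$. The game is {\em feasible} if for every $q\in\Delta(\Z)$ some $p$ satisfies $c(p,q)\in\Gamma$. Let
\[
u_\Gamma^*(q)=\max\{u(p,q):\ c(p,q)\in\Gamma\}.
\]
Write $\bar u_n$ and $\bar c_n$ for the average reward and cost, and $\bar q_n$ for the empirical distribution of the opponent's actions. A function $f$ on $\Delta(\Z)$ is {\em attainable} if some strategy ensures, almost surely against every (possibly randomized) opponent, that
\[
\operatorname{dist}(\bar c_n,\Gamma)\to0\quad\text{and}\quad\liminf_n\,(\bar u_n-f(\bar q_n))\ge0 .
\]

The algorithms of Mannor et al.\ (2009) and of Bernstein and Shimkin (2015) aim at the lower convex hull $\conv(u_\Gamma^*)$. Call $\Gamma$ {\em tight} if, in every feasible game, every continuous attainable $f$ satisfies $f\le\conv(u_\Gamma^*)$. Mannor et al.\ proved that a half-line is tight, and asked whether this extends to costs of higher dimension. The next theorem gives the complete answer. In particular, tightness already fails for two inequality constraints.

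\begin{theorem}\label{th:tight}
A nonempty closed convex set $\Gamma$ is tight if and only if it is an affine set or a closed half of an affine set. For every other $\Gamma$ there is a feasible $2\times2$ game, with rewards in $\{0,1\}$, in which $\conv(u_\Gamma^*)\equiv0$ while $f(q)=\min_zq(z)$ is attainable.
\end{theorem}

\begin{proof}
Suppose first that $\Gamma$ is of neither kind. By Theorem~18.4 of Rockafellar (1970), each relative interior point of $\Gamma$ then lies on a segment joining two relative boundary points. The line through such a segment meets $\Gamma$ in that segment only. Hence there is an affine map $y:\RR\to\RR^d$ such that $y(t)\in\Gamma$ exactly when $|t|\le1$.

Let $\A=\{0,1\}$, $\Z=\{-1,1\}$, $u(a,z)=a$ and $c(a,z)=y((1+a)z)$. Identify mixed actions with their means $p\in[0,1]$ and $m\in[-1,1]$. The constraint reads $|(1+p)m|\le1$. It is always met by $p=0$, and it forces $p=0$ when $m=\pm1$. Thus the game is feasible and $\conv(u_\Gamma^*)\equiv0$. In this notation $f(m)=(1-|m|)/2$.

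Given inputs $m_1^*,m_2^*,\dots$, put
\[
B_n=\sum_{k\le n}(1+p_k^*)m_k^*,\qquad S_n=\sum_{k\le n}m_k^*,\qquad U_n=\sum_{k\le n}p_k^* .
\]
Let the responder choose the largest $p_n^*\in[0,1]$ for which $|B_n|\le n$. By induction, $p_n^*=0$ is always allowed. We show, again by induction, that $U_n\ge(n-|S_n|)/2$. If $p_n^*=1$, the left side grows by one and the right side by at most one. If $p_n^*<1$, then $|B_n|=n$, and so $U_n\ge|B_n-S_n|\ge n-|S_n|$.

The fictitious averages therefore meet the constraint and the goal $f$ at every stage. Apply Proposition~\ref{pr:BS} with this responder and $r(a,z)=(a,(1+a)z,z)$. Together with the strong law for bounded martingale differences, it shows that the real and fictitious averages differ by $o(1)$ almost surely. Since $f$ and $y$ are Lipschitz, $f$ is attainable.

For the other direction we follow the ordering argument of Mannor et al.\ (2009). After a translation, $\Gamma=\{v:Hv=0,\ w\cdot v\le0\}$ for a matrix $H$ and a vector $w$, either of which may be zero. Let $f$ be continuous and attainable, and let $q=\sum_{j=1}^J\alpha_jq_j$ be a convex combination with positive weights. By linear programming duality, there are $\tau_j\ge0$ such that
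\begin{equation}\label{eq:dual}
u(p,q_j)\le u_\Gamma^*(q_j)+\tau_j\,w\cdot c(p,q_j)\qquad\text{whenever }Hc(p,q_j)=0 .
\end{equation}
Order the indices so that $\tau_1\ge\dots\ge\tau_J$, and set $\tau_{J+1}=0$.

Let the opponent play in cycles, where cycle $k$ has length $k!$. All earlier cycles together then have length $o(k!)$. Each cycle consists of $J$ consecutive segments of relative lengths $\alpha_1,\dots,\alpha_J$, up to rounding. In segment $j$ the opponent draws its actions independently from $q_j$. Let $p_{k,j}$ be the agent's average mixed action in that segment. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, almost surely the segment averages of $(u,c)$ equal $(u,c)(p_{k,j},q_j)+o(1)$, and $\bar q_n\to q$ along the ends of the cycles.

Fix a path on which these statements and the two attainability conditions hold. Pass to a subsequence of cycles along which each $p_{k,j}$ converges to some $p_j$. Since $\Gamma$ is a closed cone, the constraint at the end of segment $j$ gives $v_j\triangleq\sum_{l\le j}\alpha_lc(p_l,q_l)\in\Gamma$. Hence $Hc(p_j,q_j)=0$ and $w\cdot v_j\le0$ for all $j$. By \eqref{eq:dual} and summation by parts,
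\[
f(q)\le\sum_j\alpha_ju(p_j,q_j)\le\sum_j\alpha_ju_\Gamma^*(q_j)+\sum_j(\tau_j-\tau_{j+1})\,w\cdot v_j\le\sum_j\alpha_ju_\Gamma^*(q_j).
\]
Taking the infimum over decompositions of $q$ gives $f(q)\le\conv(u_\Gamma^*)(q)$.
\end{proof}

The example is small enough that it could also be played directly. It shows what memory adds to a response map: the slack left by one fictitious stage can be spent at a later one.

\section{Conclusion}\label{sec:conc}

We have shown that a bandit learner can imitate any fractional online algorithm, by solving one simple zero-sum game per stage and passing the maximizer's solution to that algorithm. For monotone Lipschitz objectives, this reduces the learning problem to a deterministic game, with an error of order $\sqrt{KT\log(Kd)}$. For norms, it shows that the optimal ratios of learning and of competitive analysis coincide.

The reduction does not itself solve the deterministic game, and it is only as efficient as the responder it is given. Its running time is also at least linear in $K$, which is too slow for combinatorial action sets, even when $\kappa$ is small. An efficient version for such sets remains open, as does an extension to Markov decision processes with unknown transitions.

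\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S.~Agrawal and N.~Devanur. Bandits with concave rewards and convex knapsacks. {\em EC}, 2014.

C.~Allenberg, P.~Auer, L.~Gy\"orfi and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. {\em ALT}, 2006.

I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo and J.~Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

S.~As Soulaimani, M.~Quincampoix and S.~Sorin. Repeated games and qualitative differential games: approachability and comparison of strategies. {\em SIAM J.\ Control Optim.}, 48, 2009.

P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. {\em SIAM J.\ Comput.}, 32, 2002.

A.~Bernstein and N.~Shimkin. Response-based approachability with applications to generalized no-regret problems. {\em JMLR}, 16, 2015. Preprint version: arXiv, December 2013.

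D.~Blackwell. An analog of the minimax theorem for vector payoffs. {\em Pacific J.\ Math.}, 6, 1956.

O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. {\em Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 48, 2012.

S.~Chaudhary and A.~Sinha. $\alpha$-fair contextual bandits. arXiv preprint, 2023.

V.~Dani, T.~Hayes and S.~Kakade. The price of bandit information for online optimization. {\em NIPS}, 2007.

N.~Devanur and K.~Jain. Online matching with concave returns. {\em STOC}, 2012.

E.~Even-Dar, R.~Kleinberg, S.~Mannor and Y.~Mansour. Online learning for global cost functions. {\em COLT}, 2009.

M.~Feldman, A.~Kalai and M.~Tennenholtz. Playing games without observing payoffs. {\em ICS}, 2010.

N.~Immorlica, K.~Sankararaman, R.~Schapire and A.~Slivkins. Adversarial bandits with knapsacks. {\em FOCS}, 2019.

R.~Karp, U.~Vazirani and V.~Vazirani. An optimal algorithm for on-line bipartite matching. {\em STOC}, 1990.

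T.~Kesselheim, M.~Molinaro, K.~Patton and S.~Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

T.~Kesselheim, M.~Molinaro and S.~Singla. Online and bandit algorithms beyond $\ell_p$ norms. {\em SODA}, 2023.

T.~Kesselheim and S.~Singla. Online learning with vector costs and bandits with knapsacks. {\em COLT}, 2020.

N.~Krasovskii and A.~Subbotin. {\em Game-Theoretical Control Problems}. Springer, 1988.

J.~Kwon. Refined approachability algorithms and application to regret minimization with global costs. {\em JMLR}, 22, 2021.

S.~Mannor, V.~Perchet and G.~Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. {\em COLT}, 2014.

S.~Mannor, J.~Tsitsiklis and J.~Y.~Yu. Online learning with sample path constraints. {\em JMLR}, 10, 2009.

T.~Marinov, M.~Mohri, P.~Okoroafor, J.~Schneider and J.~Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.

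G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. {\em NIPS}, 2015.

R.~T.~Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

A.~Sinha, A.~Joshi, R.~Bhattacharjee, C.~Musco and M.~Hajiesmaili. No-regret algorithms for fair resource allocation. {\em NeurIPS}, 2023.

N.~Vieille. Weak approachability. {\em Math.\ Oper.\ Res.}, 17, 1992.

\endgroup
\end{document}
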